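# The Edge of the Multiverse: A Tiebreaking Dichotomy for Monotone, Immune, Local, or Greedy Locking Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranked Pairs and River both go through the pairwise majorities from strongest to weakest, lock some of them, and elect the one alternative without a locked defeat. *Parallel Universe Tiebreaking* (PUT) makes these methods neutral by electing everyone who wins under some order of the tied majorities. Recognizing the PUT winners is NP-complete for Ranked Pairs, but takes polynomial time for River. This raises the question of which other methods of this kind are tractable.

We study *locking rules*. Such a rule decides on each majority using only that ordered pair of alternatives and the list of pairs locked before it. It never locks a cycle and always leaves exactly one alternative undefeated.

Our main result is a dichotomy for the locking rules that have at least one of four properties:

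- their PUT version is monotone;
- their winners are immune to majority complaints;
- their decisions depend only on the connected components involved, up to renaming;
- they are the greedy algorithm for a class of graphs closed under subgraphs and isomorphism.

Either such a rule elects the River winner under every tiebreak, or recognizing its PUT winners is NP-hard, even for every sufficiently large fixed number of voters. Thus, unless P = NP, River is the only tractable method in each of the four families. The dichotomy does not extend to all locking rules unless P = NP.

We also prove that it is NP-complete to decide whether a given edge lies in the River diagram for some tiebreak. Unless P = NP, the exact semi-River process conjectured by Malanowski therefore cannot run in polynomial time.

# 1 Introduction

### Motivation

A voting method should not favor an alternative because of its name. This is difficult to ensure for methods that process majorities in order of strength. Two majorities can be equally strong, and their order can decide the election. Parallel Universe Tiebreaking treats all orders alike, but there can be exponentially many of them.

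For Ranked Pairs, this leads to an NP-complete problem. River differs from Ranked Pairs by one restriction: an alternative may receive only one locked defeat. With that restriction, the problem becomes polynomial.

A designer of voting methods will want to know how much freedom this leaves. One could allow two defeats per alternative, or one additional defeat in the entire election. One could also be stricter than River and ignore the victories of alternatives that are already defeated. We show that each of these changes makes the problem NP-hard again, and that they are instances of one general theorem.

### A Chronological Account of Hard Tiebreaking

Tideman [Tid87] defined Ranked Pairs with all tiebreaks taken into account. Conitzer, Rognlie, and Xia [CRX09] studied this approach under the name PUT and proved it NP-complete for Single Transferable Vote. Brill and Fischer [BF12] proved the same for Ranked Pairs. Bachmeier et al. [Bac+19] showed that the latter result holds for a constant number of voters. Mattei, Narodytska, and Walsh [MNW14] obtained hardness for the Baldwin and Coombs rules, and Wang et al. [Wan+19] developed search algorithms for practical instances. Outside of voting, Deligkas, Mertzios, and Spirakis [DMS16] proved related hardness results for greedy matchings with tied weights.

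River was proposed by Heitzig in 2004 and analyzed by Döring, Brill, and Heitzig [DBH25]. Like Ranked Pairs, it refines Split Cycle [HP23]. Malanowski [Mal25] showed that its PUT winners can be computed in polynomial time. Döring, Malanowski, and Neubert [DMN26] gave an algorithm that finds all of them in one pass. These two works and [BF12] are the closest predecessors of this paper.

We address two points from the outlook of [Mal25]. The first is to explain the difference in complexity between River and Ranked Pairs. The second concerns the *semi-River diagram*, an efficiently computable graph that contains the River diagram of every tiebreak. It is conjectured there that the construction can be changed to give exactly the union of these diagrams.

### Locking Rules and the Goal of This Paper

A locking rule may use any criterion to lock or discard an edge, provided that it looks only at that edge and the edges locked so far, creates no cycle, and ends with a unique winner. We call it *equivalent to River* if it elects the same alternative as River for every profile and every tiebreak.

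The main result is Theorem 3.11:

> Let $F$ be a locking rule that is monotone, immune, local, or greedy (Definition 2.4). If $F$ is not equivalent to River, then recognizing the PUT winners of $F$ is NP-hard. This holds for every fixed number of voters above a threshold that depends on $F$.

Together with the algorithm of [Mal25, DMN26], this classifies all four families. The hard side contains Ranked Pairs, every version of Ranked Pairs with in-degrees bounded by a constant $d\ge2$, and Raynaud's elimination method. Proposition 3.12 gives an artificial tractable locking rule that is not equivalent to River, so some additional hypothesis is needed. The theorem says nothing about methods outside the locking model, such as Beat Path [Sch11] or Split Cycle itself.

Theorem 3.13 shows that membership in the union of all River diagrams is NP-complete. The semi-River conjecture, read as a statement about polynomial-time processes, is therefore false unless P = NP.

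Three ideas in the proofs come from earlier work. Encoding a binary choice by a cycle that cannot be locked completely is due to Brill and Fischer [BF12]. Lemma 3.7 adapts the reduction of Gabow, Maheshwari, and Osterweil [GMO76] for paths that avoid forbidden pairs. Building a reduction around a minimal forbidden graph follows the approach of Lewis and Yannakakis [LY80]. The additional difficulty here is that the rule is unknown. A finite example shows where it departs from River, and the reduction must work whatever the rule does in other situations.

# 2 Preliminaries

## 2.1 Elections and Graphs

Alternatives are named by positive integers. A *profile* $\mathbf P$ is a list of linear orders, one per voter, on a finite set $A$ of alternatives. The *margin* $m(x,y)$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. The *margin graph* has an edge $(x,y)$ whenever $x\neq y$ and $m(x,y)\ge0$. A *tiebreak* lists its edges in order of nonincreasing margin.

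We use McGarvey's construction [McG53]: for any $x\ne y$, two suitable voters increase $m(x,y)$ by two and affect no other pair. Hence all even margins can be prescribed freely.

An alternative $w$ is *immune* if, for every $x$ with $m(x,w)>0$, there is a path from $w$ to $x$ whose margins are all at least $m(x,w)$. The immune alternatives are the Split Cycle winners. A social choice function is *monotone* if a winner remains a winner when some voters move it up and keep the order of the other alternatives.

### Graph Conventions

All graphs are directed. We identify a graph with its edges and regard alternatives on no edge as isolated vertices. A *source* is a vertex without incoming edges. A *component* is a weakly connected component. We say that $x$ *reaches* $y$, written $x\rightsquigarrow y$, if there is a path from $x$ to $y$, possibly of length zero. A *branching* is an acyclic graph with all in-degrees at most one. Rooted trees are directed away from the root.

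In an acyclic graph, every vertex is reached by a source. In particular, if only one source is left in $A$, it stays a source as long as the added edges close no cycle.

## 2.2 Definition of Locking Rules

**Definition 2.1 (Locking rule).** Let $F$ be a function that takes a finite list $D$ of edges and a further edge $e$, and answers *lock* or *discard*. To execute $F$ on a tiebreak, start with the empty list, present the edges in order, and append each locked edge to the list. The current list is the *diagram*. We call $F$ a *locking rule* if

1. it discards every edge that closes a cycle with $D$, and
2. for every profile and tiebreak, the final diagram has exactly one source in $A$.

This source is the winner. The set $F\text{-PUT}(\mathbf P)$ consists of the alternatives that win for at least one tiebreak.

The function $F$ sees neither the margins, nor the set $A$, nor the discarded edges. It may depend on the names of the alternatives and on the order of $D$. We do not assume that it is computable.

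A *state* is a list that $F$ locks completely when its edges are presented in order. Since discarded edges have no influence, every intermediate diagram is a state. Relative to a state, an edge $(x,y)$ is

- a *source edge* if $x$ and $y$ are both sources;
- a *River edge* if $y$ is a source and does not reach $x$;
- a *bridge* if $x$ and $y$ lie in different components.

Every source edge is a River edge. *River* locks exactly the River edges. *Ranked Pairs* locks every edge that closes no cycle.

**Theorem 2.2 ([Mal25]; [DMN26, Theorems 3.1 and 4.1]).** *The PUT winners of River can be computed in polynomial time.*

**Lemma 2.3.** *A function $F$ that satisfies condition 1 of Definition 2.1 is a locking rule if and only if it locks every source edge in every state.*

*Proof.* Assume that $F$ locks all source edges. The final diagram is acyclic, so it has a source. If it had two, an edge of the margin graph between them would have been a source edge when presented, and would have been locked.

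Conversely, assume that $F$ discards a source edge $(x,y)$ in a state $D$. On the alternatives of $D$ together with $x$ and $y$, build a margin graph with distinct positive margins as follows. The edges of $D$ come first, in their order, followed by $(x,y)$. All remaining pairs come afterwards, and those containing $x$ or $y$ are directed away from $x$ or $y$. Then both $x$ and $y$ are sources of the final diagram. ∎

**Definition 2.4.** A locking rule $F$ is

- *monotone* if $F$-PUT is monotone;
- *immune* if all its winners are immune, that is, if $F$-PUT refines Split Cycle;
- *local* if its decisions are invariant under renaming alternatives, and the decision on $(x,y)$ does not change when the edges outside the components of $x$ and $y$ are removed from the list;
- *greedy* if there is a class $\mathcal G$ of graphs, closed under isomorphism and deletion of edges, such that $F$ locks $e$ exactly when $D+e\in\mathcal G$.

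It is *equivalent to River* if it elects the River winner for every profile and tiebreak. The diagrams may differ.

**Example 2.5.** The rule *$d$-River* locks an edge unless it closes a cycle or its head already has in-degree $d$. The rule *River with a spare edge* is greedy for the acyclic graphs that become a branching after deleting at most one edge. Consider the tiebreak
$$(a,v),\ (b,v),\ (v,c),\ (c,b),\ (b,a),\ (a,c).$$
River elects $a$. Ranked Pairs, River with a spare edge, and $d$-River for $d\ge2$ elect $b$. All these rules are greedy.

*Raynaud's method* repeatedly eliminates the loser of the strongest majority among the remaining alternatives. It is the local rule that locks exactly the source edges. On the tiebreak $(a,b),(b,c),(c,a)$ it elects $c$, while River elects $a$.

## 2.3 Schedules

Our reductions specify only the relevant edges of an election.

**Definition 2.6 (Schedule).** A *schedule* on $A$ is a sequence of disjoint edge sets, called *levels*, whose union has no loops and no two opposite edges. A *run* presents the levels to $F$ one after another, with any order inside each level. An alternative *survives* the run if it is a source at its end.

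A profile *realizes* the schedule for $w\in A$ if

- the edges of each level have equal positive margin, and these margins decrease strictly from level to level;
- every unscheduled edge has smaller margin than every scheduled edge;
- $m(w,x)\ge0$ whenever no edge between $w$ and $x$ is scheduled.

McGarvey's construction realizes any schedule in polynomial time, with margin zero on all unscheduled pairs. Conversely, every profile realizes the schedule formed by its edges of positive margin.

**Lemma 2.7.** *Let $F$ be a locking rule and let $\mathbf P$ realize a schedule for $w$. Then $w\in F\text{-PUT}(\mathbf P)$ if and only if $w$ survives some run.*

*Proof.* Every tiebreak begins with a run, and its winner survives that run.

Conversely, let $w$ survive a run. If $s$ is another survivor, no edge between $w$ and $s$ is scheduled, by Lemma 2.3. So $(w,s)$ is an unscheduled edge of the margin graph. Moreover, every unscheduled edge into $w$ has margin zero. We can therefore extend the run to a tiebreak in which all these edges $(w,s)$ precede all unscheduled edges into $w$. Each $s$ either has an incoming edge already when $(w,s)$ is presented, or receives this source edge. Afterwards $w$ is the only source, so it wins. ∎

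A schedule is *$c$-sparse* if it has at most $c$ levels and, after deleting at most $c$ alternatives called *hubs*, every alternative lies on at most $c$ edges. The next lemma uses the decomposition into stars from [Bac+19].

**Lemma 2.8.** *For every $c$ there is an $N_0$ such that, for every fixed $N\ge N_0$, any $c$-sparse schedule can be realized for any $w$ in polynomial time with exactly $N$ voters.*

*Proof.* A *star* is a set of edges with a common tail or a common head. A *star forest* is a vertex-disjoint union of stars.

Two voters suffice to give margin two to a star forest and margin zero to all other pairs. Both rank each star as a block, with its center first if it is the common tail and last otherwise. Every other alternative is a block of its own. The second voter reverses the order of the blocks and the order of the leaves within each block.

The scheduled edges can be partitioned into $q=4c$ star forests. We take two stars for each hub and split the remaining edges greedily into $2c$ matchings. Hence $2q$ voters can add two to the margins of any chosen set of scheduled edges.

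Let there be $\ell\le c$ levels. For each $i\le\ell$, add two to all edges of the first $i$ levels. This realizes the schedule with $2q\ell$ voters.

For an odd number of voters, add one voter who ranks $w$ first. Then add two to every scheduled edge that this voter opposes. All scheduled margins have increased by one. All unscheduled pairs now have margin $\pm1$, in favor of $w$ if they contain $w$.

Pairs of voters with opposite rankings change no margin. So $N_0=2q(c+1)$ suffices. ∎

We call $F$ *hard* if deciding $w\in F\text{-PUT}(\mathbf P)$ is NP-hard for every sufficiently large fixed number of voters. By Lemmas 2.7 and 2.8, it suffices to prove NP-hardness of deciding whether $w$ survives some run of a $c$-sparse schedule. The constant $c$ may depend on $F$.

### The NP-Complete Problems We Use

**Two Paths.** Given a graph $G$ with distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$? This is NP-complete [FHW80]. We assume that $G$ has bounded degree and no opposite edges, and that no edge enters $s_1$ or $s_2$. To achieve this, delete the edges into $s_1$ and $s_2$, route the incoming and outgoing edges of each vertex through two private binary trees, and subdivide all edges.

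**Hamiltonian Path.** We assume that $G$ has bounded degree and no opposite edges. It has a vertex $s$ without incoming edges, and a vertex $t$ with exactly one incoming edge and no outgoing edge. Deciding whether such a graph has a Hamiltonian path is NP-complete. Indeed, Hamiltonian Cycle is NP-complete for in- and out-degrees at most two [Ple79]. Split each vertex $u$ into an edge $(u^-,u^+)$. For one vertex $u$, replace this edge by $(u^-,t)$ with a new vertex $t$, and put $s=u^+$.

**3-SAT.** Clauses have at most three literals. After removing pure literals, we assume that every variable occurs with both signs.

# 3 Results

### Overview

The proof of the dichotomy has five steps.

1. A rule that is not equivalent to River treats some bridge differently from River (Section 3.1).
2. Monotone rules and immune rules lock all River edges. For them, a single additional bridge suffices to encode Two Paths (Section 3.2).
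3. For any locking rule, a repeatable choice between two survivors suffices to encode 3-SAT. We call such a choice a *switch* (Section 3.3).
4. Every local rule that is not equivalent to River has a switch (Section 3.4).
5. Every greedy rule other than River admits the reduction of step 2, has a switch, or has a forbidden graph that encodes Hamiltonian Path (Section 3.5).

Section 3.6 combines these steps. Section 3.7 treats the semi-River conjecture. Throughout, $F$ is a fixed locking rule, so states and graphs chosen from $F$ alone have constant size.

## 3.1 The First Deviation from River

Call a state *rooted* if each of its components has exactly one source. That source reaches its entire component.

**Lemma 3.1.** *If $F$ is not equivalent to River, there is a rooted state in which $F$ discards a bridge into a source or locks a bridge into a non-source.*

*Proof.* Assume that, in rooted states, $F$ locks a bridge exactly when its head is a source. Execute $F$ and River on the same tiebreak. We show by induction that the two diagrams have the same components and the same sources, with one source per component. This holds initially.

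On a bridge, both rules make the same decision. If they lock it, two components merge and one of their two sources receives an edge.

Now consider an edge inside a component. If its head is the source, the edge closes a cycle in both diagrams and is discarded. Otherwise, locking it changes neither components nor sources.

The final diagrams thus have the same source. ∎

## 3.2 The Monotone and the Immune Rules

**Lemma 3.2.** *If $F$ is monotone or immune, it locks every River edge in every state.*

*Proof.* Assume towards contradiction that $F$ discards a River edge $(x,z)$ in a state $D$. Choose $D$ as short as possible, and let $A$ consist of the alternatives of $D$ together with $x$ and $z$.

**Case I: $F$ is immune.** Schedule the edges of $D$ and then $(x,z)$, one per level. Give all other pairs margin zero. The alternative $z$ survives, so it is a PUT winner by Lemma 2.7. But $m(x,z)>0$, and there is no path of positive margins from $z$ to $x$. So $z$ is not immune, a contradiction.

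**Case II: $F$ is monotone.** By Lemma 2.3, $x$ is not a source of $D$. Let $r$ be a source that reaches $x$. Then $r\notin\{x,z\}$, and $D$ contains an edge $g=(r,u)$.

Let $\sigma$ be the list $D$ without $g$, followed by $(x,z)$. Present $\sigma$ to $F$. When $(x,z)$ arrives, the state is a proper sublist of $D$. The edge is still a River edge, so it is locked by the minimality of $D$.

Let $S$ be the set of sources in $A\setminus\{r\}$ after $\sigma$. Then $z\notin S$. No edge of $\sigma$ enters $r$. No edge of $\sigma$ leads from $r$ to $S$, because it would have been locked as a source edge. Also, $\sigma$ has no edge between $r$ and $z$, since both are sources of $D$ and $r\ne x$. The following is therefore a schedule, with one edge per level:

1. the edges of $\sigma$;
2. the edges $(r,s)$ for $s\in S$;
3. the edge $g$, unless it occurs in item 2;
4. the edge $(z,r)$.

After item 2, $r$ is the only source. So $r$ survives.

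Now move $g$ forward to its original position in $D$. Then $D$ is locked completely and $(x,z)$ is discarded. No further edge enters $z$ or $r$ before $(z,r)$ is presented. This is a source edge, so $r$ does not survive.

It remains to obtain this change by raising $r$ on some ballots. Realize the first schedule with margins divisible by four and with margin zero on unscheduled pairs. Add sufficiently many pairs of opposite voters, where one voter of each pair ranks $u$ directly above $r$. Swapping $u$ and $r$ on such a ballot increases $m(g)$ by two and affects no other pair. A suitable number of swaps yields a profile realizing the second schedule. By Lemma 2.7, this contradicts monotonicity. ∎

We now give the first reduction. Let $D$ be a state in which two distinct sources $w$ and $b$ reach a common alternative $v$. For an instance $G$ of Two Paths on new alternatives, define the schedule $\mathcal S(D,G)$:

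1. the edges of $D$ in their order, one per level;
2. the level $E(G)\cup\{(v,s_1),(t_2,b),(t_1,w)\}$;
3. the edge $(w,s_2)$;
4. the edge $(b,w)$.

To survive, $w$ has to reach both $t_1$ and $b$. Since $b$ already reaches $v$, the two routes through $G$ must not meet.

**Lemma 3.3.** *Suppose that, for all $G$ and in all runs of $\mathcal S(D,G)$, the rule $F$ locks every River edge presented while $w$ is a source. Then $F$ is hard.*

*Proof.* The schedules are $c$-sparse for a constant $c$, and every run locks $D$. We show that $w$ survives some run if and only if the two paths exist.

Let $P_1$ and $P_2$ be such paths. Begin the level in item 2 with $(v,s_1)$, the edges of $P_1$, the edges of $P_2$, and $(t_2,b)$. These edges have distinct heads, all of which are sources of $D$. Together with $D$ they form an acyclic graph. So they are River edges and are locked.

The edge $(t_1,w)$ now closes a cycle and is discarded. No other edge of this level enters $w$ or $s_2$. Thus $(w,s_2)$ is a source edge and is locked. Then $w$ reaches $b$, so $(b,w)$ is discarded and $w$ survives.

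Conversely, let $w$ survive a run. Then $(t_1,w)$ and $(b,w)$ are discarded. By assumption they are not River edges, so $w$ reaches their tails when they are presented.

When $(t_1,w)$ is presented, the only way into $G$ is $(v,s_1)$. So this edge is locked, and so is a path $P_1$ from $s_1$ to $t_1$ inside $G$.

The only scheduled edge into $b$ is $(t_2,b)$. Hence the final diagram contains
$$t_2\to b\rightsquigarrow v\to s_1 .$$
By acyclicity, $s_1$ does not reach $t_2$. The locked path from $w$ to $t_2$ must therefore enter $G$ for the last time at $s_2$. This gives a locked path $P_2$ from $s_2$ to $t_2$ inside $G$. A common vertex of $P_1$ and $P_2$ would let $s_1$ reach $t_2$, so the paths are disjoint. ∎

**Theorem 3.4.** *A monotone or immune locking rule is equivalent to River or hard.*

*Proof.* Assume that $F$ is not equivalent to River. A bridge into a source is a River edge, so $F$ locks it by Lemma 3.2. By Lemma 3.1, $F$ locks a bridge into a non-source $v$ in some rooted state. In the resulting state, the sources of the two former components are still sources, and both reach $v$. Lemmas 3.2 and 3.3 now apply. ∎

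This reduction also works beyond Definition 2.1.

**Corollary 3.5.** *Consider a procedure that locks or discards each presented edge, using the entire profile and all edges presented so far. Suppose that it never closes a cycle, locks every River edge, and locks the first two edges whenever they have the same head. Then recognizing its PUT winners is NP-hard.*

*Proof.* Take $D=((w,v),(b,v))$. The proofs of Lemmas 2.7 and 3.3 use only the three stated properties. ∎

## 3.3 The Switch

A local or greedy rule may discard River edges, which invalidates the preceding reduction. We therefore need a second one. Apart from small gadgets, it relies only on the two facts that hold for all locking rules: source edges are locked, and cycles are not.

To run disjoint copies of a schedule *in parallel*, we merge their first levels, their second levels, and so on.

**Definition 3.6 (Switch).** Let $\Gamma$ be a schedule with a set of alternatives called *outputs*, no two of which are joined by an edge. Two different outputs $p$ and $q$ are *distinguished*. We call $\Gamma$ a *switch* for $F$ if any number of disjoint copies, run in parallel, satisfy the following.

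- **[S1]** For every choice of one distinguished output in each copy, there is a run in which all outputs other than the chosen ones survive.
- **[S2]** In every run, each copy has an output that does not survive.
- **[S3]** In every run, each output that does not survive is reached by a surviving non-output.

**Lemma 3.7.** *A locking rule that has a switch is hard.*

*Proof.* Let $\varphi$ be an instance of 3-SAT with $k$ clauses. For each pair of occurrences of complementary literals, take a copy of $\Gamma$. Assign its output $p$ to one occurrence and its output $q$ to the other. Every occurrence receives at least one output.

Define an acyclic graph $H$ on all outputs and the new alternatives $w,s,c_0,\dots,c_k,z$. It consists of

- a path that starts with $(w,s)$, visits all outputs that are not distinguished, and ends in $c_0$;
- for each occurrence in clause $j$, a path from $c_{j-1}$ to $c_j$ whose inner vertices are the outputs assigned to that occurrence;
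- the edge $(c_k,z)$.

A path from $w$ to $z$ in $H$ selects one occurrence per clause. So $\varphi$ is satisfiable if and only if some such path contains at most one distinguished output of each copy. Call such a path *consistent*.

The schedule first runs the copies of $\Gamma$ in parallel. Three levels follow:
$$
\begin{aligned}
L_1&=\{(z,d): d\text{ is a non-output of a copy}\},\\
L_2&=E(H)\cup\{(z,y): y\text{ is an output}\},\\
L_3&=\{(y,w): y\in V(H)\setminus\{w,s\}\}.
\end{aligned}
$$
With hubs $w$ and $z$, it is $c$-sparse for a constant $c$. The alternative $z$ is a source throughout $L_1$. Hence, in every run, each non-output that survives the levels of $\Gamma$ receives its edge from $z$.

**Claim 1.** *If there is a consistent path $P$, then $w$ survives some run.*

By [S1], we can order the levels of $\Gamma$ so that all outputs on $P$ survive them. After $L_1$, no non-output of a copy is a source. Begin $L_2$ with the edges $(z,y)$ for the outputs $y$ outside $P$. Afterwards, the sources are exactly the vertices of $P$.

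Next, present the edges of $P$ from last to first. Each is a source edge at that moment and is locked. Now $w$ is the only source, so it survives. This proves Claim 1.

**Claim 2.** *If $w$ survives some run, then there is a consistent path.*

Consider the diagram after $L_2$. The source edge $(w,s)$ has been locked. No other $y\in V(H)\setminus\{w\}$ is a source either, since otherwise $(y,w)$ would be locked in $L_3$.

By [S3], $z$ reaches every output that did not survive the levels of $\Gamma$. By acyclicity, an output that reaches $z$ must have survived these levels, and its edge from $z$ is not locked. All its locked incoming edges thus belong to $H$. The same is true for $s,c_0,\dots,c_k,z$, which have no other scheduled incoming edges.

Start in $z$ and follow locked edges backwards. We stay in $H$ and can stop only in $w$. This yields a path from $w$ to $z$ whose outputs all survived the levels of $\Gamma$. It contains every output that is not distinguished. By [S2], it cannot contain both distinguished outputs of a copy. This proves Claim 2 and the lemma. ∎

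### Building a Switch from a Junction

Let $C$ be an acyclic list of edges, and let $u$ and $v$ lie in different components of $C$. Let $a$ and $b$ be sources with $a\rightsquigarrow u$ and $b\rightsquigarrow v$, where $v\ne b$. We allow $a=u$ to be isolated. Take a disjoint copy of all this and mark it with primes.

The schedule $\Gamma(C,u,v)$ presents the edges of $C$ and then those of $C'$, one per level. Its last level is
$$\{(u,v),\ (v,b'),\ (b',a),\quad (u',v'),\ (v',b),\ (b,a')\}.$$
Its only outputs are $a$ and $a'$.

**Lemma 3.8.** *Suppose that, for any number of disjoint copies of $\Gamma(C,u,v)$ run in parallel,*

1. *$F$ locks all edges of the copies of $C$ and $C'$, and*
2. *if the last level begins by presenting, for one copy after another, either $(u,v),(v,b')$ or $(u',v'),(v',b)$, then $F$ locks all these edges.*

*Then $\Gamma(C,u,v)$ is a switch for $F$.*

*Proof.* Each of $a,a',b,b'$ has exactly one scheduled incoming edge.

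For [S1], suppose that $a$ is to survive in a given copy. We lock $(u,v)$ and $(v,b')$ by assumption 2. Then $a$ reaches $b'$, so $(b',a)$ is discarded later. The case of $a'$ is symmetric.

For [S2], note that $(v,b')$ and $(v',b)$ cannot both be locked. They would close the cycle
$$b\rightsquigarrow v\to b'\rightsquigarrow v'\to b .$$
So $b$ or $b'$ survives. Its edge to $a'$ or $a$, respectively, is a source edge and is locked.

For [S3], suppose that $a$ does not survive. Then $(b',a)$ is locked. If $b'$ survives, we are done. Otherwise $(v,b')$ is locked, so $b$ survives and reaches $a$. The case of $a'$ is symmetric. ∎

## 3.4 The Local Rules

Locality has two immediate consequences. The sublist of a state formed by some of its components is again a state. Also, disjoint copies of a schedule that run in parallel behave exactly as they would separately.

**Theorem 3.9.** *A local locking rule is equivalent to River or hard.*

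*Proof.* Assume that $F$ is not equivalent to River. By Lemma 3.7, it suffices to find a switch.

**Case I: In some state, $F$ discards a bridge $(x,y)$ into a source $y$.** Let $X$ and $Y$ be the components of $x$ and $y$, and let $C$ be the sublist of their edges. By locality, $C$ is a state in which $(x,y)$ is discarded. Let $X$ have $h$ vertices. By Lemma 2.3, $x$ is not a source, so $h\ge2$.

Let $R$ be the tournament on the integers modulo $2h-1$ with the edges $(i,i+j)$ for $1\le j\le h-1$. Any $h$ consecutive vertices induce a transitive tournament. Since $X$ is acyclic, for every vertex $i$ of $R$ there is a copy $X_i\subseteq R$ of $X$ in which $i$ plays the role of $x$.

For each $i$, take a copy $Y_i$ of $Y$ on new alternatives, with $y_i$ in the role of $y$. Let $\Gamma$ have a single level, consisting of $R$, all $Y_i$, and all edges $(i,y_i)$. Note that $(i,y_i)$ is the only edge into $y_i$.

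Call a subset of the $y_i$ *feasible* if its members survive together in some run. Every singleton $\{y_i\}$ is feasible. We first present $X_i\cup Y_i$ in the order of $C$ and then $(i,y_i)$, which is discarded.

The set of all $y_i$ is not feasible. No edge enters $R$ from outside, so by acyclicity some vertex $i$ of $R$ survives. Then $(i,y_i)$ is a source edge and is locked.

Let the outputs be an inclusion-minimal infeasible set. It has at least two members, and we distinguish any two of them. For a single copy, [S1] follows from minimality and [S2] from infeasibility. If $y_i$ does not survive, then $(i,y_i)$ is locked, and $i$ is reached by a surviving vertex of $R$. This gives [S3]. By locality, all three properties hold for parallel copies.

**Case II: In every state, $F$ locks every bridge into a source.** By Lemma 3.1, $F$ locks a bridge $(u,v)$ into a non-source in some rooted state. Let $C$ be the sublist formed by the components of $u$ and $v$, and let $a$ and $b$ be their sources.

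We check the assumptions of Lemma 3.8. By locality, all copies of $C$ and $C'$ are locked. Also by locality, $(u,v)$ is locked if it is the first edge of its copy in the last level. The next edge $(v,b')$ is a bridge into a source, so it is locked too. The primed edges are symmetric. Hence $\Gamma(C,u,v)$ is a switch. ∎

## 3.5 The Greedy Rules

A greedy rule need not be local. River with a spare edge, for example, can use its additional edge only once. We distinguish cases by which graphs with vertices of in-degree two the rule permits.

**Theorem 3.10.** *A greedy locking rule is equivalent to River or hard.*

*Proof.* Let $F$ be greedy for $\mathcal G$. Every member of $\mathcal G$, listed in any order, is a state. So all members are acyclic. By Lemma 2.3, $\mathcal G$ contains the empty graph and is closed under adding source edges.

The *core* of an acyclic graph consists of the edges whose head is reached by a vertex of in-degree at least two. This includes the edges into such vertices.

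**Claim 1.** *An acyclic graph belongs to $\mathcal G$ if its core does.*

Start with the core and add the other edges in reverse topological order of their heads. Let $(x,y)$ be the next edge. Neither $y$ nor $x$ is reached by a vertex of in-degree at least two. So $(x,y)$ is the only edge into $y$. An edge into $x$, if there is one, lies outside the core and has not been added yet. Thus $(x,y)$ is a source edge. This proves Claim 1.

In particular, $\mathcal G$ contains all branchings. If it contains nothing else, $F$ is River. Otherwise it contains the graph $J$ formed by two edges with a common head, and we show that $F$ is hard.

For a rooted tree $T$, let $J[T]$ consist of $T$ and two new vertices, each with an edge to the root of $T$. If $T$ is a single vertex, then $J[T]=J$. We write $\sqcup$ for disjoint union and $kJ$ for $k$ disjoint copies of $J$.

**Case I: There are a graph $B$ and a rooted tree $T$ with $B\sqcup J\in\mathcal G$ and $B\sqcup J[T]\notin\mathcal G$.**

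For this $B$, choose $T$ with as few edges as possible. It has at least one edge. Remove a leaf to obtain $T^-$. Let $r$ be the root of $T^-$ and $q$ the parent of the removed leaf, possibly with $q=r$. Then
$$B\sqcup J[T^-]\in\mathcal G,\qquad B\sqcup J[T]\notin\mathcal G. \tag{1}$$
By Claim 1, the disjoint union of $B$ and any branching belongs to $\mathcal G$.

Let $G$ be an instance of Hamiltonian Path and put $U=V(G)\setminus\{t\}$. For each $u\in V(G)$, take a copy $T_u$ of $T^-$ with vertices $r_u$ and $q_u$. These copies are disjoint from each other and from $B$. With new alternatives $w$, $z$, and $p_u$ for $u\in U$, the levels are:

1. the edges of $B$ and of all $T_u$;
2. $(q_u,r_v)$ for $(u,v)\in E(G)$;
3. $(w,r_u)$ and $(z,r_u)$ for $u\in U$;
4. $(q_u,p_u)$ for $u\in U$;
5. $(p_u,w)$ for $u\in U$.

With hubs $w$ and $z$, the schedule is $c$-sparse for a constant $c$. Every run locks level 1 completely.

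**Claim 2.** *If $G$ has a Hamiltonian path, then $w$ survives some run.*

The path leads from $s$ to $t$. Begin level 2 with the edges corresponding to it, and begin level 3 with $(w,r_s)$. The path edges are locked, because the diagram outside $B$ remains a branching.

From then on, each $r_u$ with $u\in U$ is the root of a copy of $T$. This copy consists of $T_u$ and the path edge leaving $q_u$. By (1), no such $r_u$ can receive a second incoming edge. The remaining edges of level 2 enter neither $r_s$ nor $r_t$, so they are all discarded. In level 3, $(w,r_s)$ is locked and all other edges are discarded.

The edges of level 4 keep the diagram outside $B$ a branching, so they are locked. Now $w$ reaches every $p_u$, and all of level 5 is discarded. This proves Claim 2.

**Claim 3.** *If $G$ has no Hamiltonian path, then $w$ survives no run.*

We first show that, after level 3, some $r_u$ with $u\in U$ has at least two locked incoming edges. Assume not. Then the diagram outside $B$ is a branching throughout levels 1 to 3. The locked edges of level 2 therefore correspond to a branching in $G$.

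If every $u\in U$ had an outgoing edge in that branching, $t$ would be its only leaf, and it would be a Hamiltonian path. So for some $u\in U$, no edge leaving $T_u$ is locked in level 2.

Adding $(w,r_u)$ or $(z,r_u)$ at the time it is presented gives an acyclic graph whose core is contained in a copy of $B\sqcup J[T^-]$. By (1) and Claim 1, both edges are locked. This contradicts our assumption.

So let $r_u$ with $u\in U$ have at least two locked incoming edges after level 3. The edge $(q_u,p_u)$ would complete a copy of $B\sqcup J[T]$ and is discarded. Hence $p_u$ remains a source. If $w$ is still a source when $(p_u,w)$ is presented, this edge is locked. This proves Claim 3, so $F$ is hard in Case I.

In the remaining cases, all graphs $B$ and rooted trees $T$ satisfy
$$B\sqcup J\in\mathcal G\ \Longrightarrow\ B\sqcup J[T]\in\mathcal G. \tag{2}$$

**Case II: (2) holds and $kJ\in\mathcal G$ for all $k$.**

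Let $T$ be a path with two edges. Applying (2) to one copy of $J$ after another shows that any disjoint union of copies of $J[T]$ belongs to $\mathcal G$.

Apply Lemma 3.8 with $C=((b,v))$ and an isolated alternative $a=u$. The edges $(b,v),(b',v'),(a,v),(v,b')$ form a copy of $J[T]$, and so do their primed counterparts. Both assumptions of the lemma follow. So $F$ has a switch and is hard by Lemma 3.7.

**Case III: (2) holds and there is a largest $k\ge1$ with $kJ\in\mathcal G$.**

Let $D$ list the edges of $kJ$, and let $(w,v)$ and $(b,v)$ form one of its copies of $J$. We verify the assumption of Lemma 3.3.

In a run of $\mathcal S(D,G)$, no vertex of $G$ receives two incoming edges. For $s_1$ and $s_2$, only one is scheduled. For any other vertex, both edges would lie in $G$ and complete a copy of $(k+1)J$. The alternative $b$ also has only one scheduled incoming edge.

Let $e$ be a River edge presented after $D$ while $w$ is a source. The diagram together with $e$ is acyclic, and its only vertices of in-degree at least two are the $k$ centers of the copies of $J$. Its core is therefore $(k-1)J\sqcup J[T]$, where $T$ is the tree of vertices reached by $v$. By (2) and Claim 1, $F$ locks $e$. So $F$ is hard by Lemma 3.3. ∎

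## 3.6 The Dichotomy

**Theorem 3.11.** *Let $F$ be a locking rule that is monotone, immune, local, or greedy.*

1. *If $F$ is equivalent to River, then $F\text{-PUT}(\mathbf P)$ can be computed in polynomial time.*
2. *Otherwise, there is a number $N_F$ such that deciding $w\in F\text{-PUT}(\mathbf P)$ is NP-hard for every fixed number $N\ge N_F$ of voters. If the decisions of $F$ can be computed in polynomial time, the problem is NP-complete.*

*Proof.* In the first case, $F$ and River have the same PUT winners, and Theorem 2.2 applies. Hardness in the second case follows from Theorems 3.4, 3.9, and 3.10. If the decisions of $F$ take polynomial time, a winning tiebreak is a certificate that can be checked in polynomial time. ∎

By Example 2.5, the problem is NP-complete for $d$-River with any $d\ge2$, for River with a spare edge, and for Raynaud's method.

Unless P = NP, the theorem fails if all four conditions are dropped.

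**Proposition 3.12.** *There is a locking rule that is not equivalent to River and whose PUT winners can be computed in polynomial time.*

*Proof.* Let $F$ act like River, except that it discards $(2,3)$ in the state consisting of the single edge $(1,2)$. By Lemma 2.3, $F$ is a locking rule. On the tiebreak $(1,2),(2,3),(3,1)$, it elects $3$, while River elects $1$.

By Lemma 2.7 and Theorem 2.2, we can decide in polynomial time who survives some run of a schedule under River. It suffices to do the same for $F$.

Try each possible first edge $e$ by moving it to a level of its own. This edge is locked. If $e\ne(1,2)$, the exception never occurs.

If $e=(1,2)$, delete all other edges into $2$, as they would be discarded. Then try each possible second edge $f$, if there is one, in the same way. If $f=(2,3)$, it is discarded, and we delete it. Otherwise $f$ is a River edge and is locked. Either way, the exception cannot occur later.

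This gives polynomially many schedules on which $F$ acts like River. The possible survivors of the original schedule are the union of their possible survivors. ∎

## 3.7 The Exact Semi-River Diagram

The algorithms of [Mal25, DMN26] compute a graph that contains all River diagrams. Two Paths also shows that such a graph cannot be made exact efficiently, unless P = NP.

**Theorem 3.13.** *Given a profile and an edge $e$, it is NP-complete to decide whether $e$ lies in the River diagram for some tiebreak. This holds for every sufficiently large fixed number of voters.*

*Proof.* A tiebreak is a certificate, so the problem is in NP. Let $G$ be an instance of Two Paths. With new alternatives $y$ and $h$, use the levels

1. $(y,s_1)$ and $(y,h)$;
2. $E(G)\cup\{(t_1,y)\}$;
3. $(h,u)$ for $u\in V(G)\setminus\{s_2\}$;
4. $e=(t_2,y)$.

With hub $h$, this schedule is $c$-sparse for a constant $c$. Realize it by Lemma 2.8, for any alternative. Every tiebreak begins with a run, and every run extends to a tiebreak. So it suffices to show that some run locks $e$ if and only if the two paths exist.

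If they exist, begin level 2 with their edges. River locks all of them. Then $(t_1,y)$ closes a cycle, so $y$ is still a source when $e$ is presented. At that time $t_2$ lies in the tree rooted at $s_2$, because no scheduled edge enters $s_2$. Hence $e$ is a River edge and is locked.

Conversely, let a run lock $e$, and consider the branching just before that step. The alternative $y$ is a source. So $(t_1,y)$ was discarded because it closed a cycle in level 2. The tree of $y$ thus contains a path from $s_1$ to $t_1$ inside $G$.

Since $e$ is locked, $t_2$ lies in a different tree. That tree contains neither $y$ nor $h$, so it lies inside $G$. Let $r$ be its root. If $r\neq s_2$, then $(h,r)$ was a River edge in level 3, because $r$ was a source and only $y$ and $h$ reached $h$. It would have been locked, a contradiction. So $r=s_2$, and the two trees contain the required disjoint paths. ∎

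# 4 Conclusions & Outlook

### Conclusions

Unless P = NP, a monotone, immune, local, or greedy locking rule has efficiently computable PUT winners exactly when it is equivalent to River. Within these families, the hardness found by Brill and Fischer is the general case, and the algorithm of [Mal25] covers the only exception.

The proofs also locate the difference between River and Ranked Pairs. In a River diagram, every alternative is reached by exactly one source. For a rule that locks all River edges, a single alternative reached by two sources is enough for hardness. A prospective winner can then be forced to find two disjoint paths. Dense diagrams and large in-degrees are not needed.

River itself meets the same obstacle when we ask about an edge instead of the winner. Locking a given edge can require two of its trees to stay apart. This is why no polynomial-time variant of the semi-River process is exact, unless P = NP.

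### Future Work

We did not optimize the threshold $N_F$, and we do not know whether one threshold works for all greedy rules. It would also be interesting to classify procedures that read the margins or remember discarded edges. Corollary 3.5 covers only some of them.

Finally, condition 2 of Definition 2.1 could be dropped by electing all sources. The greedy algorithm for oriented forests is then another natural rule, and a complete classification of such rules remains open.

# Bibliography

**[Bac+19]** G. Bachmeier, F. Brandt, C. Geist, P. Harrenstein, K. Kardel, D. Peters, and H. G. Seedig. *k-Majority digraphs and the hardness of voting with a constant number of voters.* Journal of Computer and System Sciences 105 (2019), 130–157.

**[BF12]** M. Brill and F. Fischer. *The price of neutrality for the ranked pairs method.* AAAI 2012, 1299–1305.

**[CRX09]** V. Conitzer, M. Rognlie, and L. Xia. *Preference functions that score rankings and maximum likelihood estimation.* IJCAI 2009, 109–115.

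**[DBH25]** M. Döring, M. Brill, and J. Heitzig. *The River method.* arXiv:2504.14195, 2025.

**[DMN26]** M. Döring, J. Malanowski, and S. Neubert. *Cost-free neutrality for the River method.* AAAI 2026. arXiv:2512.14409.

**[DMS16]** A. Deligkas, G. B. Mertzios, and P. G. Spirakis. *On the complexity of weighted greedy matchings.* arXiv:1602.05909, 2016.

**[FHW80]** S. Fortune, J. Hopcroft, and J. Wyllie. *The directed subgraph homeomorphism problem.* Theoretical Computer Science 10 (1980), 111–121.

**[GMO76]** H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. *On two problems in the generation of program test paths.* IEEE Transactions on Software Engineering SE-2 (1976), 227–231.

**[HP23]** W. H. Holliday and E. Pacuit. *Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers.* Public Choice 197 (2023), 1–62.

**[LY80]** J. M. Lewis and M. Yannakakis. *The node-deletion problem for hereditary properties is NP-complete.* Journal of Computer and System Sciences 20 (1980), 219–230.

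**[Mal25]** J. M. Malanowski. *Conquering the multiverse: The River voting method with efficient parallel universe tiebreaking.* Bachelor's thesis, University of Potsdam. arXiv:2512.16414, 2025.

**[McG53]** D. C. McGarvey. *A theorem on the construction of voting paradoxes.* Econometrica 21 (1953), 608–610.

**[MNW14]** N. Mattei, N. Narodytska, and T. Walsh. *How hard is it to control an election by breaking ties?* ECAI 2014, 1067–1068.

**[Ple79]** J. Plesník. *The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two.* Information Processing Letters 8 (1979), 199–201.

**[Sch11]** M. Schulze. *A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method.* Social Choice and Welfare 36 (2011), 267–303.

**[Tid87]** T. N. Tideman. *Independence of clones as a criterion for voting rules.* Social Choice and Welfare 4 (1987), 185–206.

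**[Wan+19]** J. Wang, S. Sikdar, T. Shepherd, Z. Zhao, C. Jiang, and L. Xia. *Practical algorithms for STV and ranked pairs with parallel universes tiebreaking.* arXiv:1805.06992. Conference version in AAAI 2019.
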